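# Equilibria of Attacker-Defender Games with an Arbitrary Tie-Breaking Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When investments in conflict come in whole units, the two sides sometimes tie. Méder, de Dreu and Gross solved the Attacker-Defender game in which ties go to Defender. We let Attacker win a tie with any probability $t$. Under equal endowments $R\ge4$, the equilibrium is unique, even among correlated equilibria, for all but finitely many $t$ given $R$, and for all but finitely many $R$ given $t$. We obtain closed forms unless $t$ lies in an interval of length $O(1/R)$ just above $1/2$. A recursion, which extends to unequal endowments, covers that interval, where the players can skip linearly many investment levels. Under equal endowments, Attacker wins with probability $1/e+O(1/R)$ in every correlated equilibrium, uniformly in $t$.

## 1. Introduction

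Many conflicts set a party that wants to seize a resource against a party that must spend some of that resource to keep it. Méder, de Dreu and Gross (2022) model such conflicts as a game with integer investments. Their main theorem shows that, if ties go to Defender, the game has exactly one Nash equilibrium, and expresses it through the harmonic series. They deduce that, under large equal endowments, Attacker wins a share of about $1/e$ of all contests.

Evenly matched forces need not produce a victory for the defense, however. Because investments are discrete, ties occur with positive probability, and the rule that settles them enters every indifference condition. Méder et al. (2022, Section 2.3) state without proof that the equilibrium takes only two forms as Attacker's chance $t$ of winning a tie moves from $0$ to $1$. That description turns out to be incorrect, although their conclusion that aggregate outcomes hardly depend on $t$ is right.

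The literature on all-pay auctions does not settle the matter. Betto and Thomas (2024) prove uniqueness for a broad class of two-player auctions with spillovers, but with continuous bids. For discrete bids and fixed prizes, Cohen and Sela (2007) and Otsubo (2015) examine the treatment of ties. Dziubiński and Jahn (2023), building on Hart (2008), find all equilibria when a fair coin settles ties. Pavlov (2023) studies correlated equilibria of all-pay auctions without spillovers. Our setting combines discrete investments, a prize eroded by defense, and an arbitrary tie-breaking probability. We start from the observation that the game is strategically zero-sum in the sense of Moulin and Vial (1978). The passage from Nash to correlated equilibria then follows a known argument (Forges, 1990).

Section 2 treats equal endowments $R\ge4$. We give closed forms and an exact criterion for uniqueness, for all $t$ outside a short interval. We then show that each $R$ admits only finitely many exceptional $t$, and each $t$ only finitely many exceptional $R$. The $1/e$ rule holds for all $t$, including the exceptions.

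Section 3 constructs Defender's strategy for every $0<t<1$, and proves uniqueness for all but finitely many $t$, whenever Attacker has at least two units and Defender at least four. Section 4 shows that the interval missed by the closed forms can contain equilibria of a different kind. Section 5 concludes. All proofs are in the Appendix.

## 2. Random tie-breaking under equal endowments

Attacker chooses $i\in\{0,\dots,R_A\}$ and, simultaneously, Defender chooses $j\in\{0,\dots,R\}$. Fix $t\in[0,1]$ and write $s=1-t$. Attacker's probability of winning, $\omega(i,j)$, is $1$ if $i>j$, $t$ if $i=j$, and $0$ if $i<j$. Payoffs are
$$\pi_A(i,j)=R_A-i+\omega(i,j)(R-j),\qquad \pi_D(i,j)=(1-\omega(i,j))(R-j).$$
We call this the A-D game. Mixed strategies are written $a$ and $d$, and their means $E(a)$ and $E(d)$. The probability that Attacker wins is $P(W)$. In this section, $R_A=R\ge4$.

### 2.1. Equilibrium

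Put $y=-\min(s,t)/\max(s,t)$, with the convention $y^0=1$. Defender's strategy is built from the following vectors $b^{(n)}$, whose unlisted entries are zero.

- If $0\le t\le 1/R$, then for $2\le n\le R-1$,
$$b^{(n)}_j=\frac{1-y^{n-j}}{R-j}\quad(0\le j<n).$$
- If $1/R<t\le1/2$, then for $2\le n\le R-1$,
$$b^{(n)}_1=\frac{1+s-sy^{n-1}}{R-1},\qquad b^{(n)}_j=\frac{1-y^{n-j}}{R-j}\quad(2\le j<n).$$
- If $t>1/2$, then for $1\le n\le R-1$,
$$b^{(n)}_j=\frac{1-y^{j}}{R-j}\quad(1\le j\le n).$$

Let $\Sigma_n=\sum_jb^{(n)}_j$. Define the upper bound $l^*$ by letting $l^*+1$ be the first $n$ with $\Sigma_n\ge1$, and put
$$\lambda=\frac{1-\Sigma_{l^*}}{\Sigma_{l^*+1}-\Sigma_{l^*}}\in(0,1].$$
The Appendix shows that these quantities are well defined.

**Theorem 1.** *Let both endowments equal $R\ge4$. Suppose that $t\le1/2$ or $(2t-1)(R-l^*)>1$. Then the A-D game has a Nash equilibrium $(a^*,d^*)$ in which*
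$$d^*=(1-\lambda)\,b^{(l^*)}+\lambda\,b^{(l^*+1)}$$
*and Attacker invests at most $l^*$. If $t\le1/2$, then for $0\le i\le l^*$,*
$$a^*_0+\dots+a^*_i=\frac{\Phi_i}{\Phi_{l^*}},\qquad \Phi_i=y^i\min\Big\{\frac1{sR},\frac1{R-1}\Big\}+\frac1s\sum_{k=1}^i\frac{y^{i-k}}{R-k}.$$
*If $t>1/2$, then*
$$a^*_i=\frac{R-l^*-1}{t}\sum_{k=i}^{l^*}\frac{y^{k-i}}{(R-k)(R-k-1)}\qquad(1\le i\le l^*),$$
*with the remaining probability on $0$. This is the only Nash equilibrium if and only if $t\ne1/R$ and $\Sigma_{l^*+1}\ne1$.*

*The hypothesis on $t$ holds for $t=1$, and for every $t$ outside the interval $\big(\frac12,\frac12+\frac{e}{2(R-2)}\big)$.*

**Theorem 2.** *Let both endowments equal $R\ge4$. In each of the following cases, the A-D game has exactly one Nash equilibrium and no other correlated equilibrium:*

*(a) $t\in\{0,\frac12,1\}$ or $t$ is transcendental;*

*(b) $t\in[0,1]$ is arbitrary and $R$ exceeds a threshold depending on $t$;*

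*(c) $R\ge4$ is arbitrary and $t$ lies outside a finite set depending on $R$.*

**Theorem 3.** *Let both endowments equal $R\ge4$. In every correlated equilibrium, with marginals $a$ and $d$,*
$$P(W)=\frac1e+O\Big(\frac1R\Big),\qquad a_0=\frac1e+O\Big(\frac1R\Big),$$
$$E(a)=\Big(1-\frac2e\Big)R+O(1),\qquad E(d)=\frac Re+O(1).$$
*Each player's largest investment is $(1-1/e)R+O(1)$. The implied constants are absolute, so the estimates are uniform in $t\in[0,1]$.*

### 2.2. Interpretation

At $t=0$ we have $y=0$, and Theorem 1 returns the equilibrium of Méder et al. (2022). That profile is not an equilibrium for any $t>0$. Against its attack strategy, Defender earns $(1-t)(R-l^*)$ by investing $0$ and $(1-t/R)(R-l^*)$ by investing $1$, where $l^*$ is the upper bound at $t=0$. Yet the profile requires Defender to use both investments.

The first change of regime comes at $t=1/R$. Beyond it, and up to $t=1/2$, Defender drops the investment $0$ and Attacker drops the investment $1$. Since $y$ is negative for $0<t<1$, the weights also oscillate. Under a fair coin, Defender combines one vector on odd investments with another essentially on even ones, much as in Hart (2008). Table 1 gives an example.

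| $t$ | Investment | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|---|
| $0$ | $a^*$ | .400 | .044 | .056 | .071 | .095 | .133 | .200 | 0 |
| | $d^*$ | .100 | .111 | .125 | .143 | .167 | .200 | .154 | 0 |
| $1/2$ | $a^*$ | .388 | 0 | .097 | .028 | .139 | .094 | .255 | 0 |
| | $d^*$ | 0 | .187 | .080 | .194 | .107 | .271 | .161 | 0 |
| $1$ | $a^*$ | .333 | .042 | .054 | .071 | .100 | .150 | .250 | 0 |
| | $d^*$ | 0 | .111 | .125 | .143 | .167 | .200 | .250 | .004 |

*Table 1: Equilibrium probabilities for $R=10$, rounded.*

The qualifications in Theorem 2 are needed. Uniqueness fails at $t=1/R$, so the set in (c) is never empty and the threshold in (b) must depend on $t$. Moreover, (c) is false for $R=3$. There, for every $t\in[1/3,1/2]$, it is an equilibrium for Defender to invest $1$ while Attacker invests $2$ with any probability up to $1/2$, and $0$ otherwise.

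## 3. Unequal endowments

We now allow any endowments $R_A\ge2$ and $R\ge4$, and any $0<t<1$. This includes the interval left out of Theorem 1.

### 3.1. Equilibrium

Let $L=\min(R_A,R-2)$, and put
$$\delta_{-1}=\frac1R,\qquad \delta_j=\frac1{(R-j)(R-j-1)}\quad(0\le j\le R-2).$$
For $q\ge0$, let $X_{-1}(q)=+\infty$ if $q\le1/R$, and $X_{-1}(q)=-\infty$ otherwise. For $0\le j\le L$, define in the extended reals
$$X_j(q)=\begin{cases}\min\{j,\,X_{j-1}(q-\delta_j)\}&q\ge\delta_j,\\[4pt] \dfrac1t\Big(j-s\min\Big\{j,\,X_{j-1}\big(\tfrac st(\delta_j-q)\big)\Big\}\Big)&q<\delta_j.\end{cases}$$
Write $m_j=X_j(0)$. Given $z>0$, set $U_{L+1}=z$, $U_L=\min\{m_L,z\}$, and
$$U_{j-1}=\min\Big\{m_{j-1},\;U_j,\;\frac{j-tU_j}{s}\Big\}\qquad(j=L,\dots,0).\tag{1}$$

**Theorem 4.** *Let $R_A\ge2$, $R\ge4$ and $0<t<1$. For exactly one $z>0$, the numbers*
$$d^*_j=\frac{U_j-U_{j-1}}{R-j}\qquad(0\le j\le L+1)$$
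*sum to $1$. They then form an equilibrium strategy of Defender.*

*Given the endowments, the following holds for all but finitely many $t$, and for every transcendental $t$. The game has exactly one Nash equilibrium $(a^*,d^*)$ and no other correlated equilibrium. If $I$ is the set of Attacker's pure best responses to $d^*$, then $a^*$ is the unique solution, supported in $I$, of*
$$\sum_{i\in I}a_i\big(i+\pi_D(i,j)\big)=z\qquad(j\in\operatorname{supp}d^*).$$

### 3.2. Interpretation

Part (c) of Theorem 2 thus survives differences in wealth. Part (b) does not. Take $t=1/2$, $R_A=3$ and any $R\ge8$. Let Defender play $d_1=2/(R-1)$ and $d_3=2/(R-3)$, with the remaining probability on $4$. Attacker is then indifferent among all four investments. For small $\varepsilon\ge0$, let Attacker's cumulative probabilities at $0,1,2,3$ be
$$\frac{R-4}{R-1}-\varepsilon,\qquad\frac{R-4}{R-1}+\varepsilon,\qquad\frac{R-5}{R-3},\qquad1.$$
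Defender earns $R-4$ from $1$, $3$ and $4$, and less from any other investment. Hence this game has a continuum of equilibria, however rich Defender is.

## 4. Nearly fair coins

In the unique equilibria of Theorem 1, both players use every investment from $2$ to $l^*$. This can fail badly when the coin is slightly biased toward Attacker.

### 4.1. Equilibrium

**Theorem 5.** *Let both endowments equal $R$, and let $t=\frac12+\frac1{2R}$. Suppose that $R$ is sufficiently large and that $R/e$ is within $1/4$ of an integer. Then, in every Nash equilibrium, at least $R/15$ of the investments below $R/3$ are missing from the support of at least one player.*

### 4.2. Interpretation

Since $1/e$ is irrational, the arithmetic condition holds for a set of endowments of density $1/2$. The gaps come from recursion (1). Apart from the caps $m_j$, it sends $x=U_j-j$ to $1+\min\{x,-(t/s)x\}$. For $t\le1/2$, this tent map keeps the interval $[0,1]$ invariant. For $t>1/2$, it amplifies oscillations until the orbit reaches non-positive values, and each such value marks a skipped investment.

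## 5. Conclusion and implications

Under equal endowments, the uniqueness theorem of Méder et al. (2022) extends to every fixed tie-breaking probability once the endowment is large, and the $1/e$ rule holds uniformly. The probabilities of individual investments are much more sensitive. An experiment that settles ties by a coin toss therefore needs its own benchmark for the distribution of choices, although it can keep the usual large-endowment benchmark for averages.

We have not made the threshold in Theorem 2(b) explicit. Nor have we listed the exceptional values of $t$ inside the interval omitted from Theorem 1.

## Appendix: Proofs

Throughout, $R_A\ge2$ and $R\ge4$. Write
$$r_j=R-j,\qquad w_j=r_jd_j,\qquad F_j=\sum_{i\le j}a_i,\qquad K(i,j)=i+\pi_D(i,j).$$
Then
$$K(i,d)=i+sw_i+\sum_{j>i}w_j,\qquad K(i+1,d)-K(i,d)=1-sw_i-tw_{i+1},\tag{2}$$
$$\pi_D(a,j)=r_j(tF_{j-1}+sF_j).\tag{3}$$
We use (2) to define $K(i,d)$ also for nonnegative vectors $d$ that do not sum to $1$. For $j\ge0$, the numbers $\delta_j=1/r_{j+1}-1/r_j$ increase strictly. Since $\delta_j/\delta_{j-1}=(r_j+1)/(r_j-1)$ for $1\le j\le R-2$,
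$$s\delta_j-t\delta_{j-1}\ \text{ has the sign of }\ 1-(2t-1)r_j\qquad(1\le j\le R-2).\tag{4}$$

Consider the zero-sum game in which Attacker minimizes $K$ and Defender maximizes it. We denote its value by $V$, and "optimal" refers to this game.

**Lemma 1.** *The Nash equilibria of the A-D game are the pairs of optimal strategies. In a correlated equilibrium, the distribution of either player's action, conditional on an action of the other that has positive probability, is optimal. Hence the marginals are optimal, and a unique Nash equilibrium is the only correlated equilibrium.*

*Proof.* We have $\pi_D=K-i$ and $\pi_A=R_A+R-j-K$. Adding a function of the opponent's action to a payoff changes neither kind of equilibrium. This proves the first claim.

The rest is the standard argument (see Forges, 1990). In a correlated equilibrium, let $d^i$ and $a^j$ be the conditional distributions. Obedience gives
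$$K(i,d^i)=\min_{i'}K(i',d^i)\le V\le\max_{j'}K(a^j,j')=K(a^j,j).$$
Both outer terms average to the expectation of $K$, so equality holds throughout. Thus $d^i$ and $a^j$ are optimal, and so are their averages. ∎

In particular, equilibrium strategies are interchangeable. If $(a^*,d^*)$ is an equilibrium, any optimal $a$ uses only best responses to $d^*$, and makes every point of $\operatorname{supp}d^*$ a best response. The same holds with the roles reversed.

**Lemma 2.** *We have $0<V<R-1$. If $R_A=R$, then also $V\le(1-1/e)(R+1)$. In equilibrium, Attacker's pure best responses are at most $\min(V,L)$, and Defender invests at most $\min(V,L)+1$.*

*Proof.* As $K(i,1)\ge1$ for all $i$, we have $V>0$. Suppose Attacker can play $F_i=\min(1,c/r_i)$, where $c>0$. By (3), Defender then earns at most $c$, so $V\le c+\sum_i(1-F_i)$. The choice $c=R-2$ is always feasible, and gives
$$V\le R-2+\frac2R+\frac1{R-1}<R-1.$$
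If $R_A=R$, the choice $c=R/e$ gives
$$V\le c+\Big(1-\frac1e\Big)+\int_c^R\Big(1-\frac cr\Big)dr=\Big(1-\frac1e\Big)(R+1).$$
A best response $i$ to an optimal $d$ satisfies $i\le K(i,d)=V<R-1$. Finally, Defender strictly prefers exceeding Attacker's largest investment by one unit to exceeding it by more. ∎

For the next lemma, let $0<t<1$ and $\theta=t/s$. For $0\le j\le L$, put $\tau_j(u)=\min\{u,(j-tu)/s\}$. This equals $u$ for $u\le j$, and $j-\theta(u-j)$ for $u\ge j$. Define
$$\Psi_{-1}(u)=\frac uR,\qquad \bar\Psi_j(u)=\max_{u'\le u}\Psi_j(u'),\qquad \Psi_j(u)=\delta_ju+\bar\Psi_{j-1}(\tau_j(u)).$$
A *$z$-chain* is a sequence $U_{-1},\dots,U_{L+1}$ in which $U_{L+1}=z$, the point $U_L$ maximizes $\Psi_L$ on $(-\infty,z]$, and $U_{j-1}$ maximizes $\Psi_{j-1}$ on $(-\infty,\tau_j(U_j)]$ for $0\le j\le L$. Its *vector* has entries $d_j=(U_j-U_{j-1})/r_j$ for $0\le j\le L+1$.

**Lemma 3.** *(i) Each $\Psi_j$ is concave, piecewise linear, and strictly increasing for $u\le j$. If $j\ge1$ and $(2t-1)r_j<1$, it is strictly increasing for $u\le j+1/\theta$.*

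*(ii) For $z>0$, the vector of a $z$-chain sums to $1$ if and only if $z=V$. Defender's optimal strategies are exactly the vectors of $V$-chains.*

*Proof.* (i) The first claim follows by induction, since $\tau_j$ is concave and $\bar\Psi_{j-1}$ is concave and nondecreasing. The slopes of $\bar\Psi_{j-1}$ are the positive parts of those of $\Psi_{j-1}$. For $j\ge1$, they are at most $\delta_{j-1}$ to the right of $j-1$. If $j<u<j+1/\theta$, then $\tau_j(u)>j-1$. The slope of $\Psi_j$ there is therefore at least $\delta_j-\theta\delta_{j-1}$, which is positive by (4).

(ii) Let $M(z)$ be the least value of $\sum_{j=0}^{L+1}d_j$ over nonnegative vectors $(d_0,\dots,d_{L+1})$ with $K(i,d)\ge z$ for all $i\le L$. A large $d_{L+1}$ meets these constraints. The function $M$ is convex, vanishes at $0$, and is positive for $z>0$. It thus increases strictly and without bound on $[0,\infty)$, and $M(z_0)=1$ for exactly one $z_0>0$.

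By Lemma 2, an optimal strategy of Defender is feasible for $z=V$, so $V\le z_0$. Conversely, a minimizer for $z_0$ is a mixed strategy that obtains at least $z_0$ against an optimal $a$, so $z_0\le V$. Any available $i>L$ satisfies $K(i,d)\ge R-1>V$. Hence the optimal strategies are exactly the minimizers for $z=V$.

Now substitute $U_j=z-\sum_{k>j}w_k$. Then
$$K(i,d)=z+i-sU_{i-1}-tU_i,\tag{5}$$
$$\sum_{j=0}^{L+1}d_j=\frac z{r_{L+1}}-\sum_{j=-1}^L\delta_jU_j.\tag{6}$$
The constraints become $U_L\le z$ and $U_{j-1}\le\tau_j(U_j)$ for $0\le j\le L$. By induction, $\Psi_j(u)$ is the largest value of $\sum_{k\le j}\delta_kU_k$ subject to $U_j=u$ and the constraints on the earlier terms. So the minimizers of (6) are exactly the $z$-chains. ∎

### Proof of Theorem 1

Write $l=l^*$. Note that $\Sigma_{l+1}=1$ is equivalent to $\lambda=1$.

**Case 1: $t\le1/2$.**

*Defender's strategy.* Since $sy+t=0$, the numbers $w_j=1-y^{n-j}$ satisfy $sw_j+tw_{j+1}=1$ for $j<n$. By (2), the vectors for $t\le1/R$ give
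$$K(i,b^{(n)})=\max(i,n).$$
The vectors for $t>1/R$ differ only in having $w_0=0$ and $w_1=2-tw_2$. The same formula then holds for $i\ne1$, while $K(1,b^{(n)})=n+1-tw_1\ge n$.

We have $\Sigma_2\le\frac14+\frac49<1$ if $t\le1/R$, and $\Sigma_2=2/(R-1)<1$ otherwise. If $\Sigma_n\le1$, placing the missing probability on $j=R$ shows that $V\ge n$. Lemma 2 therefore gives $\Sigma_{R-1}>1$. So $l$ and $\lambda$ are well defined, with $2\le l\le R-2$, and $l\le R-3$ if $\lambda=1$.

It follows that $K(i,d^*)=i$ for $i>l$, and $K(i,d^*)=l+\lambda$ for $i\le l$. The one exception is $i=1$ when $t>1/R$, where the nonnegative amount $1-tw_1$ is added.

*Attacker's strategy.* The sequence $\Phi$ satisfies $t\Phi_{j-1}+s\Phi_j=1/r_j$ for $1\le j\le R-1$. Its increments $\alpha_j=\Phi_j-\Phi_{j-1}$ satisfy
$$s\alpha_1=\frac1{R-1}-\Phi_0\in[0,\delta_0],\qquad t\alpha_j+s\alpha_{j+1}=\delta_j.$$
If $0\le s\alpha_j\le\delta_{j-1}$, then $t\le s$ gives $0<\delta_j-\delta_{j-1}\le s\alpha_{j+1}\le\delta_j$. Thus $\alpha_j>0$ for $j\ge2$, and $\alpha_1>0$ exactly when $t<1/R$.

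For $2\le n\le R-2$, let $a^{(n)}$ be the strategy with $F_i=\Phi_i/\Phi_n$ for $0\le i\le n$. By (3), Defender earns $1/\Phi_n$ from each of $1,\dots,n$. Investing $0$ earns $sR\Phi_0/\Phi_n$, which is the same if $t\le1/R$ and less otherwise. Investing more than $n$ earns less, because $\Phi_n<t\Phi_n+s\Phi_{n+1}=1/r_{n+1}$. Hence $a^*=a^{(l)}$ and $d^*$ are mutual best responses.

*Uniqueness.* Let $\lambda<1$ and $t\ne1/R$. Apart from the two altered entries when $t>1/R$, the strategy $d^*$ has
$$w_j=1-y^{l-j}(1-\lambda+\lambda y)\in(0,2)\qquad(j\le l).$$
If $t>1/R$, then $w_1=2-tw_2\in(1,2)$, so investing $1$ is not a best response for Attacker. Each player's support is therefore exactly that player's set of pure best responses.

By interchangeability, any optimal $a$ has $F_l=1$ and satisfies $tF_{j-1}+sF_j=v/r_j$ on $\operatorname{supp}d^*$, for some $v$. If $t<1/R$, the equation at $j=0$ gives $F_0=v\Phi_0$. If $t>1/R$, the equation at $j=1$ gives the same, because $a_1=0$. Then $F_i=v\Phi_i$ for all $0\le i\le l$, so $a=a^*$.

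Any optimal $d$ is supported in $\operatorname{supp}d^*$ and satisfies $K(i,d)=V$ on $\operatorname{supp}a^*$. By (2), these equations determine $w_l,w_{l-1},\dots$ in turn. They reach $w_0$ if $t<1/R$. Otherwise they reach $w_2$, and $w_1$ is fixed by total probability. So $d=d^*$.

*Multiplicity.* If $\lambda=1$, then $(a^{(l+1)},d^*)$ is a second equilibrium. If $t=1/R$, then $\alpha_1=0$, so the verification above also works with the vectors defined for $t>1/R$. These yield an equilibrium with $d_0=0$, whereas $d^*_0>0$.

**Case 2: $t>1/2$.**

*Defender's strategy.* Now $s+ty=0$. The numbers $w_j=1-y^j$ satisfy $sw_j+tw_{j+1}=1$, and lie in $(0,2)$ for $j\ge1$. Thus $\Sigma_1<2/3$, and
$$\Sigma_{R-1}>w_{R-1}+\tfrac12w_{R-2}\ge tw_{R-1}+sw_{R-2}=1.$$
So $1\le l\le R-2$. By (2), the difference $K(i+1,d^*)-K(i,d^*)$ is zero for $i<l$, equals $t(1-\lambda)(1-y^{l+1})$ for $i=l$, and is positive for $i>l$. Attacker's best responses are $0,\dots,l$, together with $l+1$ exactly when $\lambda=1$.

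In particular, $V\ge K(l,d^*)\ge l$. Lemma 2 gives $R-l\ge(R+1)/e-1>(R-2)/e$. Together with $R-l\ge2$, this proves the last sentence of the theorem.

*Attacker's strategy.* Assume $(2t-1)(R-l)>1$. By (4), $|y|\delta_k<\delta_{k-1}$ for $1\le k\le l$. The alternating sums defining $a^*_1,\dots,a^*_l$ are therefore positive. With $v=r_{l+1}$, they satisfy $ta^*_j+sa^*_{j+1}=v\delta_j$ for $1\le j\le l$. Working down from $F_l=F_{l+1}=1$ gives
$$tF_{j-1}+sF_j=v/r_j\qquad(1\le j\le l+1).\tag{7}$$
Hence $a^*_0=v/(R-1)-sa^*_1$. This is positive, since $sa^*_1\le ta^*_1\le v\delta_1<v/(R-1)$.

Defender earns $v$ from $1,\dots,l+1$, and less from larger investments. Investing $0$ earns at most $sRv/(R-1)<v$. So $(a^*,d^*)$ is an equilibrium.

*Uniqueness.* Let $\lambda<1$. Any optimal $a$ has $F_l=1$ and makes $1,\dots,l+1$ best responses. It thus satisfies (7), which determines it. Any optimal $d$ is supported in $\{1,\dots,l+1\}$ and satisfies $sw_i+tw_{i+1}=1$ for $i<l$. These equations and total probability determine it.

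*Multiplicity.* Let $\lambda=1$. For small $\varepsilon>0$, put $a_i=(1-t\varepsilon)a^*_i+\varepsilon y^{l+1-i}$ for $1\le i\le l+1$, with the remaining probability on $0$. This strategy satisfies (7) with $(1-t\varepsilon)v$ in place of $v$, and Defender's other investments remain strictly worse. So $(a,d^*)$ is a second equilibrium. ∎

### Proof of Theorem 2

We use Theorems 3 and 4, whose proofs below do not depend on this one. By Lemma 1, it suffices to consider Nash equilibria. Theorem 4 gives (c) and the transcendental case of (a).

**The values $t=0,\frac12,1$.** By Theorem 1, we must show that $\Sigma_n\ne1$ for $n=l^*+1$. Let $\nu$ be the $2$-adic valuation. A sum of reciprocals of two or more consecutive positive integers has $\nu<0$, because exactly one denominator has maximal valuation (Kürschák, 1918). This settles $t=0$, as in Méder et al. (2022), and also $t=1$.

For $t=1/2$ we have $n\ge3$, and
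$$\Sigma_n=\sum_{\substack{1\le j<n\\ j\text{ odd}}}\frac2{R-j}\quad(n\text{ even}),\qquad \Sigma_n=\frac1{R-1}+\sum_{\substack{2\le j<n\\ j\text{ even}}}\frac2{R-j}\quad(n\text{ odd}).$$

- If $n$ and $R$ are even, then $\nu(\Sigma_n)>0$.
- If $n$ is even and $R$ is odd, Kürschák's argument gives $\nu(\Sigma_n)<0$.
- If $n$ and $R$ are odd, only the first term has negative valuation, so $\nu(\Sigma_n)<0$.
- If $n\ge5$ is odd and $R$ is even, the first term has valuation $0$ and the remaining sum has negative valuation, so $\nu(\Sigma_n)<0$.
- If $n=3$ and $R$ is even, then $\Sigma_3=4/3$ for $R=4$, and $\Sigma_3<1$ for $R\ge6$.

**Part (b).** By (a), we may take $t$ algebraic and different from $0,\frac12,1$, so that $0<|y|<1$. Constants may now depend on $t$. For large $R$, Theorem 1 applies and $t>1/R$. Suppose that $\Sigma_n=1$ for $n=l^*+1$. By Theorem 3, $n=(1-1/e)R+O(1)$.

Call a prime $p$ *usable* if $R/2<p\le R-2$ and the field $\mathbb Q(t)$ has a prime ideal $\mathfrak p$ of norm $p$ at which $s$ and $t$ are units. The prime ideal theorem (Landau, 1903) states that a number field has $(1+o(1))x/\ln x$ prime ideals of norm at most $x$. Of these, $O(\sqrt x)$ have a norm that is not prime, and only boundedly many share a norm. Also, $s$ and $t$ are units at all but finitely many. The number of usable primes is therefore at least a positive constant times $R/\ln R$.

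Fix a usable $p$ and its ideal $\mathfrak p$. The term $j=R-p$ occurs in $\Sigma_n$ and has denominator $p$. Every other term is integral at $\mathfrak p$, since $R<2p$. As $\Sigma_n=1$, the numerator of the term $j=R-p$ vanishes modulo $\mathfrak p$. That is,
$$y^{\,n-R+p}\equiv1\quad(t<1/2),\qquad y^{R-p}\equiv1\quad(t>1/2).$$
The multiplicative order of $y$ modulo $\mathfrak p$ divides $p-1$. So it also divides $N$, where $N=R-n-1$ if $t<1/2$, and $N=R-1$ if $t>1/2$. Here $1\le N\le R$, and $N$ does not depend on $p$.

Write $y=\beta/\gamma$ with algebraic integers $\beta,\gamma\in\mathbb Q(t)$. If the order is at most $R^{1/3}$, then $p$ divides the norm of
$$\prod_{1\le k\le R^{1/3}}(\beta^k-\gamma^k).$$
This norm is a nonzero integer of absolute value $\exp(O(R^{2/3}))$, so there are $O(R^{2/3})$ such primes.

If the order exceeds $R^{1/3}$, then $p-1$ is a multiple of a divisor of $N$ that exceeds $R^{1/3}$. Each such divisor accounts for at most $R^{2/3}$ primes, and $N$ has $O(R^{1/12})$ divisors by the standard divisor bound.

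There are thus only $O(R^{3/4})$ usable primes, which is a contradiction for large $R$. ∎

### Proof of Theorem 3

We may assume that $R$ is large. First let $(a,d)$ be a Nash equilibrium, let $v$ be Defender's payoff, and let $h=\max\operatorname{supp}d$. By Lemma 2, $0<v\le R$, and $r_j\ge R/4$ for $j\le h+2$. From (3),
$$F_j\le v/r_{j+1}\quad(-1\le j\le R-2),\qquad F_j-ta_j=v/r_j\quad(j\in\operatorname{supp}d).\tag{8}$$
In particular, $ta_j\le v\delta_j$ on $\operatorname{supp}d$.

*Step 1: Defender never skips two consecutive investments below $h$.* Otherwise, $d_j>0=d_{j-1}=d_{j-2}$ for some $j\ge2$. By (2), $a_{j-1}=0$. Then (8) gives
$$sa_j=v/r_j-F_{j-2}\ge v\delta_{j-1}.$$
So $s>0$, $a_j>0$, and $t/s\le\delta_j/\delta_{j-1}<2$. However, $j$ is a best response for Attacker. Comparing it with $j-2$ and $j+1$ in (2) gives $tw_j\ge2$ and $sw_j\le1$. Hence $t/s\ge2$, a contradiction.

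*Step 2: Attacker's distribution.* Step 1 and (8) give $v/r_{j-1}\le F_j\le v/r_{j+1}$ for $1\le j\le h$. For $j=0$ there are two cases.

If $d_0>0$, then $sRF_0=v$. So $v/R\le F_0\le v/(R-1)$ and $s\ge1-1/R$. Since $0$ is a best response for Attacker, $sw_0\le1$.

If $d_0=0$, then $d_1>0$ by Step 1, and $F_0=v/r_1-sa_1$. If moreover $a_1>0$, comparing $1$ with $0$ and $2$ in (2) gives $tw_1\ge1\ge sw_1$, so $sa_1\le ta_1\le v\delta_1$. Thus $v/r_1-v\delta_1\le F_0\le v/r_1$.

In both cases, $a_0>0$, $w_0\le2$, and
$$F_j=v/r_j+O(1/R)\qquad(0\le j\le h).$$
Attacker never invests more than $h+1$, so $r_{h+2}\le v\le r_h$.

*Step 3: Defender's distribution.* Put $U_j=V-\sum_{k>j}w_k$ and $x_j=U_j-j$. Identity (5) holds with $z=V$ for every $t\in[0,1]$. As $U$ is nondecreasing, it gives $U_j\le j+1$ for $-1\le j\le h$, and $U_i\ge i$ whenever $a_i>0$.

If $j\ge1$ and $d_j>0$, then (8) gives $F_j>F_{j-2}$. Together with Step 1 and $a_0>0$, this shows that $[j-2,j]$ meets $\operatorname{supp}a$ for every $0\le j\le h$. Since also $U_{-1}=U_0-w_0$, we get $|x_j|\le2$ for $-1\le j\le h$. Summation by parts now yields
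$$G_j:=\sum_{k=0}^jd_k=\sum_{k=0}^j\frac{1+x_k-x_{k-1}}{r_k}=\ln\frac R{r_j}+O\Big(\frac1R\Big)\qquad(0\le j\le h).$$
Taking $j=h$ gives $r_h=R/e+O(1)$, and hence $v=R/e+O(1)$. Attacker's largest investment is within $2$ of $h$.

*Step 4: the averages.* Define Lipschitz functions on $[0,1]$, both equal to $1$ at $u=1$, by
$$f(u)=\min\Big\{1,\frac1{e(1-u)}\Big\},\qquad g(u)=\min\{1,-\ln(1-u)\}.$$
We have shown that all optimal strategies have distribution functions $F_j=f(j/R)+O(1/R)$ and $G_j=g(j/R)+O(1/R)$. By Lemma 1, this applies to the marginals and conditional distributions of any correlated equilibrium. The claims on $a_0$, $E(a)$ and $E(d)$ follow from
$$f(0)=\frac1e,\qquad\int_0^1(1-f)=1-\frac2e,\qquad\int_0^1(1-g)=\frac1e.$$
Conditional on investing $i$, Attacker wins with probability $g(i/R)+O(1/R)$. Therefore
$$P(W)=\int_0^{1-1/e}\frac1{1-u}\Big(1-\frac1{e(1-u)}\Big)du+O\Big(\frac1R\Big)=\frac1e+O\Big(\frac1R\Big).$$
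For later use, note also that $V=v+E(a)=(1-1/e)R+O(1)$. ∎

### Proof of Theorem 4

*Step 1: the recursion.* Call $m\in[-\infty,\infty]$ a *peak* of a function if the function is nondecreasing to the left of $m$ and nonincreasing to its right. We claim that $X_j(q)$ is a peak of $\Psi_j(u)-qu$. This is clear for $j=-1$. For $q'\ge0$, any peak of $\Psi_{j-1}(u)-q'u$ is also a peak of $\bar\Psi_{j-1}(u)-q'u$.

If $q\ge\delta_j$, then $\Psi_j(u)-qu$ is nonincreasing for $u\ge j$. For $u\le j$, it equals $\bar\Psi_{j-1}(u)-(q-\delta_j)u$. This gives the first line in the definition of $X_j$.

If $q<\delta_j$, then $\Psi_j(u)-qu$ increases for $u\le j$. For $u\ge j$, substitute $u=(j-su')/t$ with $u'\le j$. Up to a constant, the function becomes $\bar\Psi_{j-1}(u')-\frac st(\delta_j-q)u'$. This gives the second line.

Thus $m_j$ is a peak of $\Psi_j$, and (1) produces a $z$-chain. Lemma 3 proves the first part of the theorem, with $z=V$.

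In Steps 2 to 4, $t$ is transcendental, and hence so is $\theta$.

*Step 2: Defender's optimal strategy is unique.* Each slope of $\Psi_j$ is $\delta_j$, $\delta_j+\sigma$ or $\delta_j-\theta\sigma$, where $\sigma$ is a slope of $\Psi_{j-1}$. By induction, each slope is a polynomial in $\theta$ with rational coefficients and positive constant term. No slope is zero, so the $V$-chain is unique.

*Step 3: with $J=\operatorname{supp}d^*$, we have $|I|\le|J|$.* By Lemma 2, $I\subseteq\{0,\dots,L\}$. Put $x_j=U_j-j$ and $\xi=-\theta$. For $0\le j\le L+1$, the definition of $d^*$ and (5) give
$$x_{j-1}=1+x_j\quad(j\notin J),\qquad x_{j-1}=1+\xi x_j\quad(j\in I).\tag{9}$$
Call the elements of $I\setminus J$ *anchors*, and those of $J\setminus I$ *breaks*. At an anchor $k$ both equations hold, so $x_k=0$ and $x_{k-1}=1$. Divide the indices $-1,\dots,L+1$ into blocks by cutting just before each break.

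Suppose that $|I|>|J|$. Then there are at least as many anchors as blocks. Moving down from an anchor within its block, (9) expresses each $x_j$ as a polynomial in $\xi$ with nonnegative integer coefficients and positive constant term. Such a number is nonzero, so no block contains two anchors. Every block therefore contains exactly one.

Moving up from the anchor within its block, we have
$$x_j=x_{j-1}-1\quad(j\notin J),\qquad x_j=(x_{j-1}-1)/\xi\quad(j\in J).\tag{10}$$
These $x_j$ are polynomials in $1/\xi$ with nonpositive integer coefficients. In particular, $V=U_{L+1}$ is a polynomial in $1/\xi$.

By (6), $V/r_{L+1}-\sum_j\delta_jU_j=1$. Since $\xi$ is transcendental, this is an identity of Laurent polynomials. All contributions to a positive power of $\xi$ have the same sign. Hence no $x_j$ contains a positive power of $\xi$.

Now let $k\ge1$ be an anchor. If $k-1\notin J$, then $x_{k-2}=2$, contradicting $U_{k-2}\le\tau_{k-1}(U_{k-1})\le k-1$. If $k-1\in I$, then $x_{k-2}=1+\xi$, which we have just excluded. So $k-1$ is a break, and
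$$U_{k-2}<\tau_{k-1}(U_{k-1})=k-1-\theta.$$
By concavity, $U_{k-2}$ is then a global maximizer of $\Psi_{k-2}$. As $\Psi_{-1}$ has none, $k\ge2$. The first claim of Lemma 3(i) gives $0\le x_{k-2}<1-\theta$, so $t<1/2$. Since $1-\theta<1/\theta$, the second claim of Lemma 3(i) rules out $k\ge3$. Thus $k=2$.

Because every block has an anchor, the set of anchors is $\{0\}$ or $\{0,2\}$. In the first case $w_0=0$. In the second, $(w_0,w_1,w_2)=(0,2,0)$. There is no break above the last anchor. Above it, (10) shows that the degree of $x_j$ in $1/\xi$ rises by one at each $j\in J$, and otherwise stays the same.

If $J$ has an element above the last anchor, then for the largest one, $w_j=1+x_j-x_{j-1}$ has positive degree, higher than that of every other weight. This contradicts $\sum_jw_j/r_j=1$. If $J$ has no such element, that sum is $0$ or $2/(R-1)$, again a contradiction. Hence $|I|\le|J|$.

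*Step 4: Attacker's optimal strategy is unique.* Suppose that $\sum_{j\in J}K(i,j)c_j=0$ for all $i\in I$. Averaging over an optimal $a$ gives $V\sum_jc_j=0$, so $\sum_jc_j=0$. For small $\varepsilon$, the vector $d^*+\varepsilon c$ is then an optimal strategy, and Step 2 forces $c=0$.

The matrix $(K(i,j))_{i\in I,\,j\in J}$ thus has independent columns. By Step 3, it is square and invertible. Every optimal $a$ solves the linear system in the theorem, so $a$ is unique. Lemma 1 extends uniqueness to correlated equilibria.

*Step 5: finitely many exceptions.* Fix the endowments. Consider the statement that the Nash equilibrium is unique and the matrix of Step 4 is square and invertible. It is a first-order statement about $t$ over the real numbers. By Tarski's (1951) quantifier elimination, the set of $t$ where it fails is a finite union of points and intervals. That set contains no transcendental number, so it is finite. ∎

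### Proof of Theorem 5

Here $\theta=1+\eta$ with $\eta=2/(R-1)$, and $(2t-1)r_j<1$ for all $j\ge1$. Let $(a,d)$ be an equilibrium, let $U$ be the $V$-chain of $d$, and put $x_j=U_j-j$. Write $T(x)=1+\min\{x,-\theta x\}$. Lemma 3 gives
$$\min\{1/\theta,\,T(x_j)\}\le x_{j-1}\le T(x_j)\qquad(2\le j\le L).\tag{11}$$
To the right of $0$, the function $\Psi_0$ has slope $\delta_0-\theta/R<0$. So $x_0=\min\{0,T(x_1)\}$ and $x_{-1}=1+x_0$.

*Step 1: the value.* Let $n=\lfloor V\rfloor$, which is $(1-1/e)R+O(1)$ by the proof of Theorem 3. Lemma 2 gives $U_{n+1}=V$. By (11), $x_n\in[0,1]$ and $x_n=V-n+O(\eta)$.

The map $T$ sends $[-\eta,1]$ into itself, and equals $1-x+O(\eta)$ there. Consequently, $x_j\in[-\eta,1]$ for all $j\le n$, and
$$x_{j-1}+x_j=1+O(\eta)\quad(2\le j\le n),\qquad x_{-1}=1+O(\eta).$$
The partial sums of $x_j-\frac12$ up to $n$ are therefore $O(1)$. Since $\delta_0,\dots,\delta_n$ are increasing and $O(R^{-2})$, summation by parts gives
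$$\sum_{j=0}^n\delta_jx_j=\frac12\Big(\frac1{r_{n+1}}-\frac1R\Big)+O(R^{-2}).$$
The trapezoid rule gives
$$\sum_{j=0}^{n+1}\frac1{r_j}=\ln\frac R{r_{n+1}}+\frac12\Big(\frac1{r_{n+1}}+\frac1R\Big)+O(R^{-2}).$$
Because $d$ sums to $1$,
$$1=\sum_{j=0}^{n+1}\frac1{r_j}+\frac{x_{n+1}}{r_{n+1}}-\frac{x_{-1}}R-\sum_{j=0}^n\delta_jx_j=\ln\frac R{r_{n+1}}+\frac{x_{n+1}}{r_{n+1}}+O(R^{-2}).$$
As $r_{n+1}-x_{n+1}=R-V$, the right side is $\ln(R/(R-V))+O(R^{-2})$. So $V=R-R/e+O(1/R)$. The hypothesis on $R/e$ now implies $|x_n-s|\ge\frac14-o(1)$.

*Step 2: the first gap.* Call $j\in\{1,\dots,n\}$ a *gap* if $x_j\le0$. If both $a_j$ and $d_j$ are positive, then $sU_{j-1}+tU_j=j$ and $U_{j-1}<U_j$, so $x_j>0$. Every gap is thus missing from at least one support.

Suppose that $[k,n]$ contains no gap, where $1\le k<n$. The upper bound in (11) gives $x_j<1/\theta$ for $k<j\le n$. The lower bound then gives $x_{j-1}=1-\theta x_j$ for $k+2\le j\le n$. Equivalently, $x_{j-1}-s=-\theta(x_j-s)$. Hence
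$$\theta^{\,n-k-1}\Big(\frac14-o(1)\Big)\le|x_{k+1}-s|\le\frac12+o(1),$$
so $n-k\le(\frac12\ln2+o(1))R$. Since $1-1/e-\frac12\ln2>0.285$, there is a gap above $0.28R$ when $R$ is large.

*Step 3: gaps recur.* Let $j\ge5$ be a gap. By (11), $x_{j-1}\ge1-\eta$, and so $x_{j-2}\le\eta^2$. If $j-2$ is not a gap, then $T(x_{j-2})\ge1-\theta\eta^2\ge1/\theta$ for large $R$. This gives $x_{j-3}\ge1/\theta$ and $x_{j-4}\le0$.

Thus $j-2$ or $j-4$ is a gap. There are at least $0.07R-O(1)$ gaps below $0.28R$, and this exceeds $R/15$ for large $R$. ∎
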